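# Nonuniform Recovery Implies Uniform Recovery for Random Matrices with Independent Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random matrix with independent rows drawn from an arbitrary distribution in dimension $N$. Suppose that, for each fixed $s$-sparse vector, $m$ rows provide with probability $1/2$ a dual certificate for $\ell_1$-minimization with a constant margin. We show that $O(m\ln(N)\ln^3(m\ln N))$ rows then recover all $s$-sparse vectors simultaneously and stably. No isotropy, incoherence, moment or small ball condition is needed. The margin cannot be omitted. The result extends to structured sparsity, low rank matrices and general convex regularizers. It rests on a dimension-free theorem, sharp up to constants for a wide range of sample sizes, on approximation by the span of independent random vectors in a normed space. As an application we obtain uniform recovery in unbounded orthonormal systems.

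**Keywords.** compressive sensing, uniform recovery, nonuniform recovery, dual certificate, null space property, structured random matrices, random subspaces.

**AMS classification.** 41A65, 46B09, 60B20, 60E15, 90C25, 94A12, 94A20.

## 1 Introduction

Compressive sensing reconstructs sparse vectors from few linear measurements, usually by $\ell_1$-minimization and with a random measurement matrix. Its guarantees come in two kinds. A *nonuniform* guarantee fixes the signal first and states that most matrices recover it. A *uniform* guarantee states that most matrices recover every signal. The second kind is the one required when a device is built once and then used on signals that may depend on it.

For structured matrices the two kinds have been proved by unrelated methods. Nonuniform results [7, 8, 12] construct a dual certificate for the given signal and need little more than Bernstein's inequality. Uniform results [9, 13, 17, 22] control a random process indexed by all sparse vectors, and they rely on entropy estimates adapted to the ensemble. Rauhut's lecture notes [20] develop both theories side by side. They point out in Section 3.1 that a nonuniform guarantee does not imply a uniform one, although the bounds obtained in the two settings usually differ only slightly.

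One may ask whether this closeness is a feature of the known examples or a general law. The obvious general argument is to stack independent matrices and take a union bound over all sign patterns. This multiplies the number of rows by $s\ln(eN/s)$, so the resulting bound is at least quadratic in the sparsity.

We prove that, for matrices with independent identically distributed rows, a polylogarithmic factor always suffices, provided the certificates have a margin. Nothing is assumed about the distribution of a row. Up to logarithms, the number of rows needed for uniform stable recovery can therefore be determined by studying one signal at a time, and a nonuniform theorem of this type can be upgraded without looking at its proof.

The reason has little to do with sparsity. Suppose that each point of a bounded set in a normed space is likely to be within distance $\rho$ of the span of $m$ independent random vectors. We show that the whole set is then within distance $C\rho\ln m$ of the span of $Cm\ln m$ such vectors. We also determine how the first logarithm decreases when more vectors are drawn.

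Our results concern the null space property. The restricted isometry property can fail under our hypotheses. Matrices with dependent rows, such as partial random circulant matrices, are not covered.

Sections 2–4 contain the statements and Sections 5–8 the proofs. Apart from standard concentration inequalities and convex duality, the arguments are self-contained.

## 2 Recovery via Dual Certificates

### 2.1 Notation

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $[N]=\{1,\dots,N\}$. For $v\in\mathbb K^N$ and $S\subset[N]$, the vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The letters $C,c,C_1,\dots$ denote positive universal constants. The unnumbered ones may change from line to line.

Throughout, $a_1,a_2,\dots$ are independent copies of a random vector $a$. If $a\in\mathbb K^N$, then $A_m$ is the $m\times N$ matrix defined by $(A_mv)_i=\langle v,a_i\rangle$. Thus $A_m^*h=\sum_{i\le m}h_ia_i$.

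Given $A\in\mathbb K^{m\times N}$ and data $b=Ax+e$ with $\|e\|_2\le\eta\sqrt m$, we consider
$$\min_z\|z\|_1\quad\text{subject to}\quad\|Az-b\|_2\le\eta\sqrt m.\tag{2.1}$$

### 2.2 Certificates and the Null Space Property

A *sign pattern on $S$* is a vector $\sigma\in\mathbb K^N$ with entries of modulus one on $S$ and zero elsewhere.

**Definition 2.1.** Let $0<\theta\le1$ and $0<\tau\le\infty$. A matrix $A\in\mathbb K^{m\times N}$ *certifies* a sign pattern $\sigma$ on $S$ with *margin* $\theta$ and *cost* $\tau$ if some $h\in\mathbb K^m$ satisfies
$$(A^*h)_S=\sigma,\qquad\|(A^*h)_{S^c}\|_\infty\le1-\theta,\qquad\|h\|_2\le\tau/\sqrt m.\tag{2.2}$$

This is a quantitative form of the condition of Fuchs and Tropp [11, 25]; see [20, Theorem 2.8]. For $\tau=\infty$ it says that a vector $x$ with sign pattern $\sigma$ minimizes $\|z_S\|_1+(1-\theta)\|z_{S^c}\|_1$ subject to $Az=Ax$. The cost matters only in the presence of noise. We use the convention $\infty\cdot0=0$.

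The following facts are standard, compare [10, Chapter 4].

**Proposition 2.2.** *The matrix $A$ certifies all sign patterns on $S$ with margin $\theta$ and cost $\tau$ if and only if it has the robust null space property*
$$\|v_S\|_1\le(1-\theta)\|v_{S^c}\|_1+\frac{\tau}{\sqrt m}\|Av\|_2\quad\text{for all }v\in\mathbb K^N.\tag{2.3}$$
*In this case, for every $x\in\mathbb K^N$, every solution $x^\#$ of (2.1) satisfies*
$$\|x-x^\#\|_1\le4\theta^{-1}\big(\|x_{S^c}\|_1+\tau\eta\big).\tag{2.4}$$

*Proof.* Given $v$, choose $\sigma$ with $\langle v,\sigma\rangle=\|v_S\|_1$. Pairing $v$ with the vector $A^*h$ in (2.2) gives (2.3).

Conversely, under (2.3) the functional $\langle\cdot,\sigma\rangle$ is dominated by a sum of two seminorms. By the Hahn–Banach theorem, $\sigma=w+A^*h$, where $w$ is supported on $S^c$, $\|w\|_\infty\le1-\theta$ and $\|h\|_2\le\tau/\sqrt m$. This is (2.2).

For $v=x^\#-x$, minimality gives $\|v_{S^c}\|_1\le\|v_S\|_1+2\|x_{S^c}\|_1$, and feasibility gives $\|Av\|_2\le2\eta\sqrt m$. By (2.3),
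$$\theta\|v_{S^c}\|_1\le2\|x_{S^c}\|_1+2\tau\eta,\qquad\|v\|_1\le(2-\theta)\|v_{S^c}\|_1+2\tau\eta.$$
These imply (2.4). □

## 3 From Nonuniform to Uniform Recovery

### 3.1 Sparse Vectors

In our main result, $\mathcal S$ is any family of subsets of $[N]$. The basic case is the family of all sets of size $s$.

**Theorem 3.1.** *Let $a$ be an arbitrary random vector in $\mathbb K^N$ and let $m\ge2$. Assume that, for each fixed $S\in\mathcal S$ and each fixed sign pattern $\sigma$ on $S$,*
$$\mathbb P\big(A_m\text{ certifies }\sigma\text{ with margin }\theta\text{ and cost }\tau\big)\ge1/2.\tag{3.1}$$
*Let $\varepsilon\in(0,1/2]$, put $\ell=\ln(4\theta^{-1}m\ln(2N))$, and suppose that*
$$n\ge C\theta^{-2}\,m\,\ln(2N)\,\ell^2\big(\ell+\ln(\varepsilon^{-1})\big).\tag{3.2}$$
*Then, with probability at least $1-\varepsilon$, the matrix $A_n$ certifies all these sign patterns simultaneously, with margin $\theta/2$ and cost $\tau'=C\tau\ell\sqrt{\ell+\ln(\varepsilon^{-1})}$. On this event, for every $x\in\mathbb K^N$ and all noise with $\|e\|_2\le\eta\sqrt n$, the solutions of (2.1) for $A_n$ satisfy*
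$$\|x-x^\#\|_1\le8\theta^{-1}\Big(\min_{S\in\mathcal S}\|x_{S^c}\|_1+\tau'\eta\Big).$$

The proof is given in Section 7. To restate the result, take $\tau=\infty$. Let $m_{\rm non}(\theta)$ be the least $m\ge2$ for which (3.1) holds. Let $m_{\rm uni}(\theta)$ be the least $m\ge2$ for which, with probability at least $1/2$, property (2.3) holds for all $S\in\mathcal S$. Then for every row distribution
$$m_{\rm non}(\theta/2)\le m_{\rm uni}(\theta/2)\le C\theta^{-2}\,m_{\rm non}(\theta)\ln(2N)\,\ell^3,\tag{3.3}$$
where $\ell$ is evaluated at $m=m_{\rm non}(\theta)$.

We are not aware of an earlier implication of this kind without assumptions on the rows. The argument of Baraniuk, Davenport, DeVore and Wakin [2] passes from one vector to all sparse vectors, but it needs failure probabilities that are exponentially small in $m$. For Fourier sampling they can be as large as $e^{-Cm/s}$. The chaining method [20, 22] needs bounded entries, and the method of Lecué and Mendelson [16] needs a small ball condition and moment bounds.

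Some logarithmic loss in (3.3) is unavoidable. For subsampled Walsh matrices with $s\asymp\sqrt N$, order $s\ln N$ rows suffice nonuniformly [7], whereas order $s\ln^2N$ rows are needed uniformly [3]. We do not claim that the powers of the logarithms in (3.2) are optimal.

Without a margin the theorem is false, and the factor $s$ lost by the union bound really occurs.

**Proposition 3.2.** *For every $s\ge5$ there are $N\le9s^2$ and a random vector $a\in\mathbb R^N$ such that the following holds for noiseless $\ell_1$-minimization over $\mathbb R^N$.*

*(a) With $4N$ rows, each fixed $s$-sparse vector is the unique solution with probability at least $1/2$.*

*(b) With at most $N(s-1)/4$ rows, with probability at least $7/8$ some $s$-sparse vector is not the unique solution.*

### 3.2 Random Spans in Normed Spaces

Now let $a$ take values in a separable normed space $(E,\|\cdot\|)$. Fix $\lambda\ge0$. For a finite set $I\subset\mathbb N$ put
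$$q_I(z)=\min_{h\in\mathbb K^I}\Big(\Big\|z-\sum_{i\in I}h_ia_i\Big\|+\lambda\|h\|_2\Big).\tag{3.4}$$
Each $q_I$ is a seminorm, and $q_{I'}\le q_I\le\|\cdot\|$ whenever $I\subset I'$. For $\lambda=0$ it is the distance to the span of $(a_i)_{i\in I}$.

**Theorem 3.3.** *Let $\Sigma\subset E$ be bounded, let $m\ge2$ and $\rho\ge0$, and assume that*
$$\mathbb P\big(q_{[m]}(z)\le\rho\big)\ge1/2\quad\text{for each }z\in\Sigma.\tag{3.5}$$
*Let $\varepsilon\in(0,1/2]$ and let $k\ge C_1\ln(m/\varepsilon)$ be an integer. Then, with probability at least $1-\varepsilon$,*
$$\sup_{z\in\Sigma}q_{[km]}(z)\le C_2\,\rho\Big(1+\frac{\ln m}{\ln(k/\ln m)}\Big)\le C\rho\ln m.\tag{3.6}$$

Neither the dimension of $E$ nor the size of $\Sigma$ enters. For fixed $\alpha>0$, about $m^{1+\alpha}$ vectors give a loss of only a constant factor in $\rho$.

The oversampling by $\ln m$ is necessary. Indeed, let $a$ be uniformly distributed on the standard basis $\Sigma$ of $\mathbb R^m$. Then (3.5) holds with $\rho=\lambda=0$, and collecting all basis vectors takes about $m\ln m$ draws. The factor multiplying $\rho$ is necessary as well.

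**Proposition 3.4.** *For all $m\ge3$ and $k\ge1$ there are $E$, $a$ and a finite set $\Sigma$ that satisfy (3.5) with $\lambda=0$ and $\rho=2$, such that for every realization*
$$\sup_{z\in\Sigma}q_{[km]}(z)\ge\Big\lfloor\frac{c\ln m}{\ln(2k\ln m)}\Big\rfloor.$$

For $k\ge\ln^2m$ this has the same order as the logarithmic ratio in (3.6).

**Remark 3.5.** Theorem 3.3 also compares approximation with integration. Let $F$ be the unit ball of any norm on a finite-dimensional space $X$ of functions in $L_p(\nu)$, $1\le p<\infty$. Take $E=X^*$ and $\lambda=0$, and let $a_i$ be evaluation at independent identically distributed points $t_i$. Let $\Sigma$ consist of the functionals $f\mapsto\int fg\,d\nu$ with $\|g\|_{p'}\le1$.

Then $q_{[n]}(z)$ is the worst case error on $F$ of the best quadrature rule for $z$ with nodes $t_1,\dots,t_n$. By duality,
$$\sup_{z\in\Sigma}q_{[n]}(z)=\sup\{\|f\|_p:\ f\in F,\ f(t_1)=\dots=f(t_n)=0\}.$$
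Hence, up to logarithms in the number of nodes, $L_p$-recovery from random points is no harder than the hardest weighted integration problem. For Hilbert spaces, related results [1, 15] rest on matrix concentration in the spirit of Rudelson [21]. For general classes, Srebro, Sridharan and Tewari [23] bound the $L_2$-error by a Rademacher complexity, which corresponds to Monte Carlo weights rather than optimal ones.

### 3.3 Convex Sets of Certificates

In the spaces relevant to recovery, the loss in $\rho$ can be traded for more rows. Let $E$ be finite-dimensional, and let $L\ge1$ be such that
$$\mathbb E\Big\|\sum_jY_j\Big\|^2\le L\sum_j\mathbb E\|Y_j\|^2\tag{3.7}$$
for all finite families of independent mean zero random vectors in $E$. Write
$$H_n(\tau)=\Big\{\sum_{i\le n}h_ia_i:\ \|h\|_2\le\tau/\sqrt n\Big\}.$$

**Theorem 3.6.** *Let $\mathcal Q$ be any family of closed convex subsets of the unit ball of $E$, and let $m\ge2$. Assume that each fixed $Q\in\mathcal Q$ meets $H_m(\tau)$ with probability at least $1/2$. Let $\delta,\varepsilon\in(0,1/2]$, put $\ell=\ln(Lm/\delta)$, and suppose that*
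$$n\ge C\delta^{-2}Lm\,\ell^2\big(\ell+\ln(\varepsilon^{-1})\big).\tag{3.8}$$
*Then, with probability at least $1-\varepsilon$, every $Q\in\mathcal Q$ has a point within distance $\delta$ of $H_n(\tau')$, where $\tau'=C\tau\ell\sqrt{\ell+\ln(\varepsilon^{-1})}$.*

One consequence can be stated without certificates. It applies, for instance, to total variation, group sparsity and the nuclear norm.

**Corollary 3.7.** *Let $\|\cdot\|$ be a norm on $\mathbb K^N$ whose dual norm $\|\cdot\|_*$ satisfies (3.7). Let $f:\mathbb K^N\to\mathbb R$ be convex and $1$-Lipschitz, let $\mathcal X\subset\mathbb K^N$ be any set of signals, and let $0<\theta\le1$ and $m\ge2$. Assume that, for each fixed $x\in\mathcal X$ and each fixed $u$ with $\|u\|_*\le\theta$, with probability at least $1/2$ the vector $x$ minimizes $f(z)-\operatorname{Re}\langle z,u\rangle$ subject to $A_mz=A_mx$.*

*If (3.8) holds with $\delta=\theta/4$, then with probability at least $1-\varepsilon$,*
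$$f(x+v)\ge f(x)+\tfrac\theta2\|v\|\quad\text{for all }x\in\mathcal X,\ v\in\ker A_n.$$
*In particular, minimizing $f$ recovers all $x\in\mathcal X$.*

## 4 Random Sampling in Unbounded Orthonormal Systems

Let $\psi_1,\dots,\psi_N$ be orthonormal with respect to a probability measure $\nu$. Let $A_n=(\psi_j(t_i))_{i,j}$, where the points $t_i$ are drawn independently from $\nu$. The classical theory assumes that $|\psi_j|\le K$. In [20, Section 7.2] it is suggested, for the conditioning of one fixed column submatrix, that moment conditions might replace this assumption. Theorem 3.3 allows such a replacement for uniform recovery.

Put $\Psi=\max_j|\psi_j|$ and $g_\sigma=\sum_j\sigma_j\psi_j$.

**Theorem 4.1.** *Let $\mathcal S$ be a family of sets of size at most $s$, and let $\Gamma\ge1$. Assume that every sign pattern $\sigma$ on a set in $\mathcal S$ satisfies either*
$$\max_j\int|g_\sigma|^2\,|\psi_j|\,\Psi\,d\nu\le\Gamma\tag{4.1}$$
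*or*
$$\|g_\sigma\Psi\|_\infty\le\Gamma\quad\text{and}\quad\max_j\int|g_\sigma\psi_j|^2\,d\nu\le\Gamma.\tag{4.2}$$
*Let $\varepsilon\in(0,1/2]$ and $\ell=\ln(4\Gamma\ln(2N))$. If*
$$n\ge C\,\Gamma\ln(2N)\,\ell^2\big(\ell+\ln(\varepsilon^{-1})\big),$$
*then with probability at least $1-\varepsilon$ the matrix $A_n$ has the robust null space property (2.3) for all $S\in\mathcal S$, with $\theta=2/3$ and $\tau=C\ell\sqrt{s(\ell+\ln(\varepsilon^{-1}))}$.*

We give four examples.

(i) **Bounded systems.** If $|\psi_j|\le K$, then (4.1) holds with $\Gamma=K^2s$. We obtain a bound with four logarithms, like [20, Theorem 4.4] and [22], with no entropy estimate for the set of sparse vectors. Methods specific to bounded systems give fewer logarithms [6, 13].

(ii) **Systems bounded in $L_p$.** Let $\|\psi_j\|_p\le K_p$ for some $p\ge4$. Then $\|\Psi\|_p\le N^{1/p}K_p$. Hölder's inequality, with interpolation between $\|g_\sigma\|_2\le\sqrt s$ and $\|g_\sigma\|_p\le sK_p$, gives (4.1) with
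$$\Gamma=N^{1/p}(K_p^2s)^{p/(p-2)}.$$
For $p=4+\ln N$ and $K_p^2s\le N$, this is at most $e^3K_p^2s$.

(iii) **Erased entries.** Let $(\varphi_j)$ be an orthonormal system bounded by $K$. Let $\xi_j\in\{0,1\}$ be pairwise independent with mean $p$, and independent of $t$. The functions $\psi_j=p^{-1/2}\xi_j\varphi_j(t)$ are orthonormal and satisfy $|\psi_j|\Psi\le K^2\xi_j/p$. Integrating first in $t$ gives $\mathbb E|g_\sigma|^2\xi_j\le1+sp$. So (4.1) holds with
$$\Gamma=K^2(s+1/p),$$
whereas the uniform bound only gives $K^2s/p$. Thus all but a fraction $1/s$ of the entries may be erased, and the number of rows stays linear in $s$ up to logarithms. No restricted isometry estimate for $A_n/\sqrt n$ can show this. If $|\varphi_j|=1$ and $p=1/s$, then a single row with $s$ nonzero entries forces $\delta_s\ge s^2/n-1$.

(iv) **Structured supports.** For isolated measurements, (4.2) is the condition under which Boyer, Bigot and Weiss [5, Theorem 3.3] recover one fixed vector from $C\Gamma\ln(s)\ln(N)$ samples. By Theorem 4.1, their parameter also controls uniform recovery over any family of supports.

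## 5 Tools from Probability and Convexity

### 5.1 Standard Inequalities

We use the following facts; see [4, 14].

- A sum $Y$ of independent $\{0,1\}$-valued variables with $\mathbb EY=\mu$ satisfies $\mathbb P(Y\le\mu/2)\le e^{-\mu/8}$ and $\mathbb P(Y\ge2\mu)\le e^{-\mu/3}$ (Chernoff).
- An average of $n$ variables with values in $[0,1]$, independent or sampled without replacement, exceeds its mean by $t$ with probability at most $e^{-2nt^2}$ (Hoeffding).
- A function of $M$ independent variables that changes by at most $p$ when one variable is changed exceeds its mean by $t$ with probability at most $\exp(-2t^2/(Mp^2))$ (bounded differences).
- Let $Y\in\mathbb K^N$ satisfy $|Y_j|\le B$ and $\mathbb E|Y_j|^2\le V$ for all $j$. With probability at least $3/4$, the average of $m$ independent copies of $Y$ is within $C(\sqrt{V\ln(2N)/m}+B\ln(2N)/m)$ of $\mathbb EY$ in $\ell_\infty^N$ (Bernstein and a union bound).

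Inequality (3.7) holds with $L=C\ln(2N)$ for $\ell_\infty^N$, and with $L=C\ln(2d)$ for $d\times d$ matrices under the operator norm. This follows from symmetrization and the scalar and noncommutative Khintchine inequalities, applied with an exponent of logarithmic size [20, Lemma 6.7, Corollary 6.9, Theorem 6.14].

### 5.2 Completing a Random Set

Let $\mu_p$ be the law of the random subset of $[M]$ that contains each element independently with probability $p$. The next lemma says that a set of twice the density nearly contains a member of any likely family. It is a form of Talagrand's inequality on the two-point space [24, Section 2.3]. We prove it by the tensorization argument of Maurey [18].

**Lemma 5.1.** *Let $0<p\le1/2$, let $\mathcal G$ be a nonempty family of subsets of $[M]$, and let $X$ have law $\mu_{2p}$. Then*
$$\mathbb E\,2^{\min_{U\in\mathcal G}|U\setminus X|}\le1/\mu_p(\mathcal G).$$

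*Proof.* We claim that nonnegative functions with $f(X)g(U)\le2^{|U\setminus X|}$ for all $X,U$ satisfy
$$\int f\,d\mu_{2p}\int g\,d\mu_p\le1.\tag{5.1}$$

Let $M=1$. The products $f_0g_0$, $f_1g_0$ and $f_1g_1$ are at most $1$, and $t=f_0g_1\le2$. If $t\le1$, the claim is clear. Otherwise $f_1g_0=(f_0g_0)(f_1g_1)/t\le1/t$. The left side of (5.1) is then at most
$$1+p(1-2p)(t-1)-2p(1-p)\Big(1-\frac1t\Big)=1+p(t-1)\Big(1-2p-\frac{2(1-p)}t\Big)\le1.$$

For $M>1$, fix the last coordinates of $X$ and $U$ and apply the induction hypothesis to the others. The resulting partial integrals satisfy the assumption for $M=1$, which proves the claim.

Finally, take $g=1_{\mathcal G}$ and $f(X)=2^{\min_{U\in\mathcal G}|U\setminus X|}$. □

### 5.3 A Covering Lemma

Let $\Sigma$ and $\rho$ be as in Theorem 3.3, and put $\widehat\Sigma=\operatorname{conv}(\Sigma\cup-\Sigma)$. Given a seminorm $q$ and $0<\beta\le1$, call $z,z'$ *$(q,\beta)$-close* if
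$$z-z'\in\beta\widehat\Sigma+\{e:\ q(e)\le3\rho\}.\tag{5.2}$$
This relation is reflexive and symmetric. A set is *$(q,\beta)$-separated* if no two distinct elements of it are close. The term $\beta\widehat\Sigma$ is what makes our bounds independent of the diameter of $\Sigma$.

**Lemma 5.2.** *Let $V\subset E$ be a subspace of dimension at most $d$, and let $Z\subset\Sigma$ be $(q,\beta)$-separated. Assume that each $z\in Z$ admits $y_z\in V$ with $q(z-y_z)\le\rho$. Then $|Z|\le(1+2/\beta)^{2d}$.*

*Proof.* We may assume that $Z$ is finite. The polytope $W=\operatorname{conv}\{\pm y_z:z\in Z\}$ is contained in $\widehat\Sigma+\{q\le\rho\}$. If $y_z-y_{z'}\in\beta W$, then
$$z-z'\in\beta\widehat\Sigma+\{q\le(2+\beta)\rho\},$$
so $z=z'$. The sets $y_z+\frac\beta2W$ are therefore disjoint, and they lie in $(1+\frac\beta2)W$. Compare volumes in the real span of $W$, whose dimension is at most $2d$. □

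## 6 Proof of the Theorem on Random Spans

We prove Theorem 3.3. The sample will be divided into blocks. A given $z$ need not be well approximated by any block, but it is once a few vectors are added to a suitable one. Up to an error of order $\rho$, the point $z$ is then described by these few vectors and their coefficients. So it can be replaced by a member of a much smaller set. That set is independent of the other blocks, and we repeat the argument with them.

Let $\kappa=\lfloor k/64\rfloor-1$. For large $C_1$ we have $\kappa\ge\max\{8,k/128\}$. Put
$$M=2^{15}m^2(4m+\kappa),\qquad p=\frac{16m}M,\qquad\Lambda=\log_2\big((M+1)(1+8m)^2\big),\qquad\gamma=\frac{\kappa}{2(\Lambda+1)}.$$
With $u=k/\ln m\ge C_1$, we have $\Lambda+1\le C\ln(mk)\le C\ln(m)\ln(u)$. For large $C_1$ this gives
$$\gamma\ge\frac{cu}{\ln u}\ge\sqrt u\ge2.\tag{6.1}$$

### 6.1 Reduction to a Finite Set

Let $Z\subset\Sigma$ be finite and $(\|\cdot\|,1/2)$-separated. By (3.5) and averaging, there is a realization in which at least half of $Z$ lies within distance $\rho$ of $\operatorname{span}(a_1,\dots,a_m)$. Lemma 5.2 gives $|Z|\le2\cdot25^m$.

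Hence there is a maximal $(\|\cdot\|,1/2)$-separated set $\Sigma_0\subset\Sigma$. It is deterministic, and $|\Sigma_0|\le2\cdot25^m$. By maximality, every seminorm $q\le\|\cdot\|$ satisfies
$$\sup_\Sigma q\le\max_{\Sigma_0}q+\tfrac12\sup_\Sigma q+3\rho.\tag{6.2}$$

### 6.2 A Finite Pool of Vectors

Draw $a_1,\dots,a_M$, which we call the pool. For $z\in\Sigma_0$ let
$$\mathcal G_z=\{U\subset[M]:\ q_U(z)\le\rho\},\qquad F_z=1-\mu_p(\mathcal G_z).$$
A set $U$ with law $\mu_p$ has at least $8m$ elements, except with probability $e^{-2m}$. It then contains eight disjoint sets of size $m$. By (3.5) and independence,
$$\mathbb EF_z\le e^{-2m}+2^{-8}\le1/16.$$

Changing $a_i$ affects only the sets $U$ that contain $i$, so it changes $F_z$ by at most $p$. By the bounded differences inequality,
$$\mathbb P(F_z>1/8)\le\exp\big(-M/(2^{15}m^2)\big)=e^{-4m-\kappa}.$$
Since $2\cdot25^me^{-4m}\le1$, with probability at least $1-e^{-\kappa}$ we have
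$$\mu_p(\mathcal G_z)\ge7/8\quad\text{for all }z\in\Sigma_0.\tag{6.3}$$

Fix a pool with this property. Let $X_0,\dots,X_\kappa$ be independent subsets of $[M]$ with law $\mu_{2p}$, and let $X$ be their union. The *deficiency* of block $i$ for $z\in\Sigma_0$ is
$$D_i(z)=\min\{|P|:\ P\subset[M],\ q_{X_i\cup P}(z)\le\rho\}.$$
It is at most $\min_{U\in\mathcal G_z}|U\setminus X_i|$. Lemma 5.1 and (6.3) give $\mathbb E\,2^{D_i(z)}\le8/7\le2^{1/5}$. By independence and Markov's inequality, for any set $J$ of $\kappa$ blocks, any $z\in\Sigma_0$ and any $t\ge0$,
$$\mathbb P\Big(\sum_{j\in J}D_j(z)>t+\frac\kappa2\Big)\le2^{-t-3\kappa/10}.\tag{6.4}$$

### 6.3 The Descent Lemma

For a block $i$ and a set $P\subset[M]$, let
$$Z(i,P)=\{z\in\Sigma_0:\ q_{X_i\cup P}(z)\le\rho\}.$$
Let $z\in Z(i,P)$, and let $h$ attain the minimum defining $q_{X_i\cup P}(z)$. Then $y=\sum_{j\in P\setminus X_i}h_ja_j$ satisfies $q_{X_i}(z-y)\le\rho$, and $y$ lies in the span of $(a_j)_{j\in P}$.

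Choose a maximal $(q_{X_i},1/(4m))$-separated subset $\mathcal N(i,P)$ of $Z(i,P)$, greedily along a fixed ordering of $\Sigma_0$. By Lemma 5.2 it has at most $(1+8m)^{2|P|}$ elements. There are at most $(M+1)^d$ sets $P$ with $|P|\le d$. Therefore
$$\mathcal N_{i,d}=\bigcup_{|P|\le d}\mathcal N(i,P)\subset\Sigma_0\quad\text{satisfies}\quad|\mathcal N_{i,d}|\le2^{\Lambda d}.\tag{6.5}$$
The pool being fixed, $\mathcal N_{i,d}$ depends only on $X_i$.

**Lemma 6.1.** *With probability at least $1-(\kappa+2)2^{-3\kappa/10}$ over the blocks, the following statements hold.*

*(a) For every $z\in\Sigma_0$ there is $j$ with $D_j(z)\le m$.*

*(b) For every $i$, every integer $d\ge1$ and every $z\in\mathcal N_{i,d}$, there is $j$ with $D_j(z)\le d/\gamma$.*

*Proof.* Apply (6.4) with $J=[\kappa]$ and $t=\log_2|\Sigma_0|\le1+5m$, and sum over $z\in\Sigma_0$. Except with probability $2^{-3\kappa/10}$, every $z$ has a block with
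$$D_j(z)\le\frac{1+5m}\kappa+\frac12\le m.$$
This is (a).

For (b), condition on $X_i$. Apply (6.4) to the other $\kappa$ blocks with $t=(\Lambda+1)d$, and sum over $z\in\mathcal N_{i,d}$. By (6.5), the failure probability is at most $2^{-d-3\kappa/10}$. Summing over $d\ge1$ and $i$ gives $(\kappa+1)2^{-3\kappa/10}$. Outside this event, every $z\in\mathcal N_{i,d}$ has a block with
$$D_j(z)\le\frac{(\Lambda+1)d}\kappa+\frac12=\frac d{2\gamma}+\frac12.$$
If $D_j(z)=0$, we are done. Otherwise $\frac12\le\frac12D_j(z)$, and hence $D_j(z)\le d/\gamma$. □

### 6.4 Conclusion of the Proof

Assume (a) and (b), and put $R=\sup_\Sigma q_X$. This number is finite because $\Sigma$ is bounded, and it equals $\sup_{\widehat\Sigma}q_X$.

Take $z_0\in\Sigma_0$. By (a), choose a block $i_0$ with $d_0=D_{i_0}(z_0)\le m$. Suppose that $z_t$ and $i_t$ have been chosen and that $d_t=D_{i_t}(z_t)\ge1$. Then $z_t\in Z(i_t,P)$ for some $P$ of size $d_t$. By maximality, $z_t$ is $(q_{X_{i_t}},1/(4m))$-close to some $z_{t+1}\in\mathcal N_{i_t,d_t}$. Since $q_X\le q_{X_{i_t}}$,
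$$q_X(z_t-z_{t+1})\le\frac R{4m}+3\rho.\tag{6.6}$$
By (b), there is a block $i_{t+1}$ with $d_{t+1}=D_{i_{t+1}}(z_{t+1})\le d_t/\gamma$.

The integers $d_t$ decrease strictly, so we reach $d_r=0$ with
$$r\le\min\{m,\ 1+\ln m/\ln\gamma\}.$$
At that point $q_X(z_r)\le\rho$. Summing (6.6) gives $q_X(z_0)\le R/4+(3r+1)\rho$. As $z_0$ was arbitrary, (6.2) yields
$$R\le\frac34R+\Big(7+\frac{3\ln m}{\ln\gamma}\Big)\rho.$$
By (6.1),
$$R\le\Big(28+\frac{24\ln m}{\ln(k/\ln m)}\Big)\rho.\tag{6.7}$$

It remains to return to the original sample. The sum $\sum_i|X_i|$ has mean $32(\kappa+1)m$. By Chernoff's bound, $|X|\le64(\kappa+1)m\le km$, except with probability $e^{-\kappa}$. So, over the pool and the blocks together, both (6.7) and $|X|\le km$ hold except with probability
$$2e^{-\kappa}+(\kappa+2)2^{-3\kappa/10}\le\varepsilon,$$
provided $C_1$ is large.

The set $X$ is independent of the pool. Given $X$, the seminorm $q_X$ therefore has the law of $q_{[|X|]}$, which dominates $q_{[km]}$ when $|X|\le km$. Hence the bound (6.7) holds for $\sup_\Sigma q_{[km]}$ with probability at least $1-\varepsilon$. □

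### 6.5 Notes

Completing a random set to a member of a given family, and shrinking the missing part in rounds, is also the mechanism of Park and Pham's proof of the Kahn–Kalai conjecture [19]. In the present argument the target changes from round to round. Linearity enters through the fact that $d$ missing vectors span at most $d$ dimensions. The pool plays the role of a ghost sample.

## 7 Proofs of the Recovery Results

### 7.1 Adding Further Rows

**Lemma 7.1.** *Let $\mathcal Q$ be a family of convex sets. Assume that, with probability at least $1-\varepsilon/2$, every $Q\in\mathcal Q$ has a point within distance $\delta$ of $H_{n_1}(\tau)$. Then for each $n\ge n_1$, the same holds for $H_n(2\tau)$ with probability at least $1-\varepsilon$.*

*Proof.* Form $G=\lfloor n/n_1\rfloor$ disjoint groups of $n_1$ vectors. By Markov's inequality, with probability at least $1-\varepsilon$ the property holds for $G'\ge G/2$ groups. Average the corresponding points of $Q$, and average their approximants. The coefficient vector of the latter average has norm at most $\tau/\sqrt{n_1G'}\le2\tau/\sqrt n$. □

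### 7.2 Proof of Theorem 3.6

Fix $Q\in\mathcal Q$. On the event that $Q\cap H_m(\tau)\ne\emptyset$, select measurably a point $y_Q$ of this intersection, for instance the one of least Euclidean norm in a fixed basis. Let $z_Q$ be the expectation of $y_Q$ conditional on this event. Then $z_Q$ is deterministic, and $z_Q\in Q$ since $Q$ is closed and convex. We apply Theorem 3.3 to $\Sigma=\{z_Q:Q\in\mathcal Q\}$.

Take $T\ge16$ independent groups of $m$ vectors. By Chebyshev's inequality, with probability at least $3/4$ the above event occurs in $T'\ge T/4$ groups. Conditional on which groups these are, the selected points are independent, have mean $z_Q$, and lie within distance $2$ of $z_Q$. By (3.7), their average $\bar y$ satisfies
$$\mathbb E\|\bar y-z_Q\|^2\le4L/T'\le16L/T.$$
Thus $\|\bar y-z_Q\|\le8\sqrt{L/T}$ with conditional probability at least $3/4$. The coefficient vector of $\bar y$ has norm at most $\tau/\sqrt{mT'}\le2\tau/\sqrt{mT}$.

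Choose $\lambda=\sqrt{mL}/\tau$, which is $0$ if $\tau=\infty$. We have shown that
$$\mathbb P\big(q_{[Tm]}(z_Q)\le10\sqrt{L/T}\big)\ge9/16.$$
Let $T=\lceil C_3L\delta^{-2}\ell^2\rceil$, $k=\lceil C_1\ln(2Tm/\varepsilon)\rceil$ and $n_1=kTm$. Then $\ln(Tm)\le\ln(2C_3)+4\ell$. If $C_3$ is large, Theorem 3.3 shows that with probability at least $1-\varepsilon/2$,
$$\sup_{Q\in\mathcal Q}q_{[n_1]}(z_Q)\le C\sqrt{L/T}\,\ln(Tm)\le\delta.$$
On this event each $z_Q$ is within distance $\delta$ of some $\sum_{i\le n_1}h_ia_i$. For finite $\tau$, the coefficients satisfy
$$\|h\|_2\le\frac\delta\lambda=\frac{\delta\tau\sqrt{kT/L}}{\sqrt{n_1}}\le\frac{C\tau\ell\sqrt k}{\sqrt{n_1}}.$$
Since $k\le C(\ell+\ln(\varepsilon^{-1}))$, condition (3.8) implies $n\ge n_1$. Lemma 7.1 finishes the proof. □

### 7.3 Proofs of Theorem 3.1 and Corollary 3.7

*Proof of Theorem 3.1.* Apply Theorem 3.6 in $E=\ell_\infty^N$, with $\delta=\theta/4$, to the sets
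$$Q_\sigma=\{y:\ y_S=\sigma,\ \|y_{S^c}\|_\infty\le1-\theta\}.$$
Assume that its conclusion holds. Given $S\in\mathcal S$ and $v\in\mathbb K^N$, choose a sign pattern on $S$ with $\langle v,\sigma\rangle=\|v_S\|_1$. There are $y\in Q_\sigma$ and $h$ with $\|y-A_n^*h\|_\infty\le\theta/4$ and $\|h\|_2\le\tau'/\sqrt n$. Hence
$$\|v_S\|_1-(1-\theta)\|v_{S^c}\|_1\le\operatorname{Re}\langle v,y\rangle\le\frac\theta4\|v\|_1+\frac{\tau'}{\sqrt n}\|A_nv\|_2.$$
Since $(1-3\theta/4)/(1-\theta/4)\le1-\theta/2$, this is the robust null space property for $A_n$ with parameters $\theta/2$ and $4\tau'/3$. Now apply Proposition 2.2. □

**Remark 7.2.** (a) The golfing scheme [7, 12] produces inexact certificates, say with $\|A_m^*h-\sigma\|_\infty\le1/4$. These serve equally well. Apply Theorem 3.6 to the cubes $\{y:\|y-\sigma\|_\infty\le1/4\}$, scaled by $1/2$, with $\delta=1/16$.

(b) For $d\times d$ matrices of rank $r$, let $U,V$ range over the $d\times r$ matrices with orthonormal columns, and use the sets
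$$\{UV^*+W:\ U^*W=0,\ WV=0,\ \|W\|_{2\to2}\le1-\theta\}$$
under the operator norm. In the proof above, choose $U,V$ from the singular value decomposition of $v$. This gives the robust rank null space property, with $\ln(2d)$ in place of $\ln(2N)$ in (3.2).

*Proof of Corollary 3.7.* The vector $x$ solves the perturbed problem exactly when $\partial f(x)-u$ meets $(\ker A_m)^\perp=H_m(\infty)$. The sets $\frac12(\partial f(x)-u)$ are closed and convex and lie in the dual unit ball. Apply Theorem 3.6 to them with $\delta=\theta/4$.

Given $x\in\mathcal X$ and $v\in\ker A_n$, choose $u$ with $\|u\|_*\le\theta$ and $\operatorname{Re}\langle v,u\rangle=\theta\|v\|$. There are $g\in\partial f(x)$ and $h$ with $\|g-u-A_n^*h\|_*\le\theta/2$. Therefore
$$f(x+v)-f(x)\ge\operatorname{Re}\langle v,g\rangle\ge\theta\|v\|/2.\qquad□$$

### 7.4 Proof of Theorem 4.1

Let $a=(\overline{\psi_j(t)})_j\in\ell_\infty^N$. By orthonormality, $\mathbb E[g_\sigma(t)a]=\sigma$. Put
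$$w_\sigma=g_\sigma1_{\{|g_\sigma|\Psi\le8\Gamma\}},\qquad z_\sigma=\mathbb E[w_\sigma(t)a].$$
Under (4.2), $z_\sigma=\sigma$. Under (4.1),
$$\|z_\sigma-\sigma\|_\infty\le\frac1{8\Gamma}\max_j\int|g_\sigma|^2|\psi_j|\Psi\,d\nu\le\frac18.$$
In both cases $|w_\sigma\psi_j|\le8\Gamma$ and $\mathbb E|w_\sigma\psi_j|^2\le\Gamma$.

Let $m\ge\Gamma\ln(2N)$ and $h_i=w_\sigma(t_i)/m$. By Bernstein's inequality, with probability at least $3/4$,
$$\|A_m^*h-z_\sigma\|_\infty\le C\sqrt{\Gamma\ln(2N)/m}.$$
Since $\mathbb E\|h\|_2^2\le s/m$, we also have $\|h\|_2\le2\sqrt{s/m}$ with probability at least $3/4$. So the set $\Sigma=\{z_\sigma\}$ satisfies (3.5) with
$$\lambda=\sqrt{\Gamma\ln(2N)/s},\qquad\rho=C\sqrt{\Gamma\ln(2N)/m}.$$

Take $m=\lceil C_4\Gamma\ln(2N)\ell^2\rceil$ with $C_4$ large, and $k=\lceil C_1\ln(2m/\varepsilon)\rceil$. By Theorem 3.3, $\sup_\Sigma q_{[km]}\le1/8$ with probability at least $1-\varepsilon/2$. The corresponding coefficient vectors have norm at most $1/(8\lambda)\le C\ell\sqrt{ks}/\sqrt{km}$.

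By Lemma 7.1, with probability at least $1-\varepsilon$ every $\sigma$ is within distance $1/4$ of $H_n(C\ell\sqrt{ks})$. Pairing with $v$ gives
$$\|v_S\|_1\le\tfrac14\|v\|_1+C\ell\sqrt{ks/n}\,\|A_nv\|_2\quad\text{for all }S\in\mathcal S,\ v\in\mathbb K^N.$$
Rearranging proves the theorem. □

## 8 Proofs of the Lower Bounds

### 8.1 Proof of Proposition 3.2

Let $N=s+9s(s-1)$. For $z\in\mathbb R^s$, let $Gz$ list the numbers $(z_i\pm z_j)/(9(s-1))$, $i<j$, each of them nine times. Since $|z_i+z_j|+|z_i-z_j|=|z_i|+|z_j|+\big||z_i|-|z_j|\big|$, we have
$$\|Gz\|_1=\|z\|_1+\Delta(z),\qquad\Delta(z)=\frac1{s-1}\sum_{i<j}\big||z_i|-|z_j|\big|\ge\|z\|_\infty-\min_i|z_i|.$$
The last inequality follows by keeping only the pairs that involve a fixed largest or a fixed smallest entry.

Let $V=\{(z,Gz):z\in\mathbb R^s\}\subset\mathbb R^N$. With probability $1-1/N$, let $a$ be a standard Gaussian vector in $V^\perp$. Otherwise let $a=e_i\pm e_j$, with a uniformly random pair $i<j$ in $[s]$ and a uniformly random sign. We call a row of the second kind an *edge*.

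(a) Among $4N$ rows at least $N$ are Gaussian, except with probability $4/(3N)$. In that case $\ker A_{4N}\subset V$ almost surely. Let $x$ have support $S$ with $|S|\le s$, and let $v=(z,Gz)\ne0$.

Suppose first that some $i\in[s]$ lies outside $S$. The entries of $Gz$ indexed by $S$ have total modulus at most $\frac49\|z\|_\infty$. Hence
$$\|v\|_1-2\|v_S\|_1\ge\Delta(z)+2|z_i|-\tfrac89\|z\|_\infty>0,$$
which gives $\|x+v\|_1>\|x\|_1$.

Now suppose that $S=[s]$, and let $\sigma\in\{\pm1\}^s$ list the signs of $x$. Then
$$\|x+v\|_1-\|x\|_1\ge\langle\sigma,z\rangle+\|z\|_1+\Delta(z).$$
This is positive unless $z$ is a positive multiple of $-\sigma$. Each row excludes that direction from the kernel with probability $1/(2N)$. So recovery fails with probability at most $4/(3N)+e^{-2}<1/2$.

(b) The edges among $n$ rows form a multigraph on $[s]$. A given row joins a given pair with probability $\pi=2/(Ns(s-1))$, and $sn\pi\le1/2$. The expected number of cycles, including double edges, is at most
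$$\sum_{l\ge2}\frac{(sn\pi)^l}{2l}\le\frac18.$$
If there is no cycle, then propagating signs along each tree gives $\sigma\in\{\pm1\}^s$ that is annihilated by all edges. Thus $(\sigma,G\sigma)\in\ker A_n$. The vectors $(\sigma,0)$ and $(0,-G\sigma)$ then have the same measurements and the same $\ell_1$-norm. □

### 8.2 Proof of Proposition 3.4

Let $r=\lfloor c\ln m/\ln(2k\ln m)\rfloor$. We may assume that $r\ge1$. Put
$$w=2km,\qquad b=6r,\qquad B=\lceil2000\,r^4k\ln w\rceil.$$
Since $\ln B\le C\ln(2k\ln m)$, a sufficiently small $c$ ensures that $B^r\le m$.

**Construction.** A *path* of length $j$ is a sequence $(I_1,\dots,I_j)$ of subsets of $[w]$ with $|I_i|=B^i$. There are at most $\Pi_j=w^{2B^{j-1}}$ paths of length $j-1$.

Assign a word $c_\zeta\in[b]^w$ to every path $\zeta$ of length less than $r$, in such a way that the words of distinct paths of equal length agree in at most $2w/b$ positions. For each length, a random assignment succeeds with positive probability by Hoeffding's inequality, since $\Pi_j^2e^{-2w/b^2}<1$.

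For a path $\alpha=(I_1,\dots,I_r)$, let $\alpha^j$ be its initial segment of length $j-1$, and put
$$\Omega_j(\alpha)=\{(j,t,c_{\alpha^j}(t)):\ t\in I_j\}\subset\Omega=[r]\times[w]\times[b].$$
Call $\alpha$ *admissible* if, for each $j$ and each path $\zeta\ne\alpha^j$ of length $j-1$, the words $c_\zeta$ and $c_{\alpha^j}$ agree on at most a fraction $5/b$ of $I_j$.

Let $E$ be the space of functions on the paths of length $r$, with the supremum norm. For $\omega\in\Omega$, let $a_\omega(\alpha')=1$ if $\omega\in\bigcup_j\Omega_j(\alpha')$, and $a_\omega(\alpha')=0$ otherwise. Let $a=a_\omega$ with $\omega$ uniform in $\Omega$. Finally, let $z_\alpha(\alpha')$ be the length of the longest common initial segment of $\alpha$ and $\alpha'$, and let $\Sigma=\{z_\alpha:\alpha\text{ admissible}\}$.

**Each point is well approximated.** Fix an admissible $\alpha$ and draw $m$ points of $\Omega$. The number of draws in $\Omega_j(\alpha)$ has mean $n_j=B^j/(2rbk)$. By the choice of $B$, we have $n_j/b^2\ge4B^{j-1}\ln w$.

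By the inequalities of Chernoff and Hoeffding, the following two properties hold for all $j$, except with probability
$$\sum_{j=1}^r\big(e^{-n_j/8}+\Pi_je^{-n_j/b^2}\big)\le\frac{2r}{w^2}\le\frac12.$$

- At least $n_j/2$ draws fall in $\Omega_j(\alpha)$.
- For each $\zeta\ne\alpha^j$ of length $j-1$, at most a fraction $6/b=1/r$ of these draws have a position $t$ with $c_\zeta(t)=c_{\alpha^j}(t)$.

Let $y_j$ be the average of $a_\omega$ over the draws in $\Omega_j(\alpha)$, and consider $\alpha'$ with $z_\alpha(\alpha')=l$. Then $y_j(\alpha')=1$ for $j\le l$. For $j=l+1$ we have $0\le y_j(\alpha')\le1$. For $j\ge l+2$ we have $(\alpha')^j\ne\alpha^j$, so $0\le y_j(\alpha')\le1/r$. Hence $\|z_\alpha-\sum_jy_j\|\le2$, which proves (3.5).

**Some point is always badly approximated.** Any $km$ draws leave at least $w/2$ positions $t\in[w]$ unused. Two words belonging to distinct paths of equal length agree on at most a fraction $4/b$ of these positions.

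Choose $I_1,\dots,I_r$ successively among the unused positions, which is possible since $B^r\le w/2$. By Hoeffding's inequality without replacement, a uniformly random $I_j$ violates admissibility with probability at most $\Pi_je^{-2B^j/b^2}<1$. So there is an admissible path $\alpha$ at which all the sampled vectors vanish. Since $z_\alpha(\alpha)=r$, we obtain $q_{[km]}(z_\alpha)\ge r$. □
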